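\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Affine Invariant Estimation of the Extreme Value Index in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separating Hill estimator is an affine invariant estimator of the extreme value index $\gamma$ of a heavy tailed elliptical distribution. In fixed dimension, estimating the location and scatter is known to leave its limit law unchanged. We determine how large the dimension $d$ can be, relative to the sample size $n$, for this to remain possible. Under mild conditions on the generating variate, we construct a separating Hill estimator that is asymptotically equivalent to the one with known location and scatter whenever $n-d\to\infty$. If $n-d$ is bounded, no affine invariant estimator has this property, even under a $t$-distribution. We also find the minimax rate of affine invariant estimation when $m=n-d-1$ is fixed. The univariate rate survives if $m>1/\gamma$, a logarithmic factor is lost if $m=1/\gamma$, a power of $n$ is lost if $1\le m<1/\gamma$, and consistency is impossible if $m\le0$.
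\end{abstract}

\section{Introduction}

Heavy tailed data, such as the returns of the assets in a large portfolio, often have a dimension comparable to the sample size. Under ellipticity, a single extreme value index $\gamma$ describes the tails in all directions. It does not depend on the coordinate system, and it is natural to ask the same of its estimator.

The separating Hill estimator of \citet{DIV} achieves this by applying the estimator of \citet{Hill} to Mahalanobis distances. \citet{HDI} proved that $\sqrt n$-consistent estimates can replace the true location and scatter without changing the limit law. Their method, a uniform bound on the errors of the largest order statistics, has since been developed for latent variables \citep{Virta}, functional data \citep{Pere23} and elliptical quantile regions \citep{Pere24,Pere25}. The elliptical results all concern a fixed dimension. In high dimension, the radii of an elliptical sample have been estimated under conditions on the spectrum of the scatter matrix \citep{ElKaroui} or on the sparsity of its inverse \citep{ZF}. These procedures are not affine invariant.

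Invariance must eventually have a price. If $d\ge n-1$, all samples in general position are affine images of each other, and invariant statistics are constant \citep[see][]{Tyler10}. A different cost of equivariance, in robust estimation of the mean, was found by \citet{CC}. To our knowledge, it has not been known where between fixed $d$ and $d=n-1$ the unknown location and scatter begin to hinder the estimation of $\gamma$.

We show that this happens only at the very end of the range. If $n-d\to\infty$, however slowly, an affine invariant estimator has the same asymptotic bias and variance as under known location and scatter (Theorem \ref{thm:oracle}). The scatter matrix is arbitrary and the observations need not have a mean. In high dimension we only add a condition that keeps the observations from falling very close to the center. The requirement $n-d\to\infty$ cannot be weakened (Theorem \ref{thm:converse}).

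For bounded $n-d$ we find the minimax rate (Theorem \ref{thm:rates}). As an example, consider tail indices $1/\gamma$ up to $3$, with the second order behavior of a $t$-distribution. The univariate rate $n^{-2/7}$ is attainable for $d\le n-5$. For $d=n-4$, $n-3$ and $n-2$, the best invariant rates are $(n/\log n)^{-2/7}$, $n^{-1/4}$ and $n^{-2/9}$.

The explanation is Gale duality. Up to affine maps, $n$ points in $\R^d$ are described by $n$ dual points in $\R^m$, where $m=n-d-1$. For a Gaussian sample the dual is a centered Gaussian sample \citep[see][]{BV,FNP}. For an elliptical sample, duality also inverts the radii. Extreme observations become dual points near the origin, where they have to be told apart from ordinary points that are near the origin by chance. A ball of radius $h$ holds about $nh^{1/\gamma}$ points of the first kind and $nh^m$ of the second.

Section \ref{sec:uni} collects what we need about the Hill estimator, and Section \ref{sec:fixed} recalls the elliptical model. Section \ref{sec:high} treats the case $n-d\to\infty$. Section \ref{sec:edge} contains the converse and the minimax rates.

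\section{Univariate estimation of the extreme value index}\label{sec:uni}

For a vector $s$ with ordered entries $s_{(1)}\ge\dots\ge s_{(n)}\ge0$, the Hill estimator is
\[
H_k(s)=\frac1k\sum_{i=1}^k\log\frac{s_{(i)}}{s_{(k+1)}}.
\]
It is scale invariant. Since order statistics are monotone in the entries,
\begin{equation}\label{eq:lip}
|H_k(s)-H_k(s')|\le2\max_{i\le k+1}\Big|\log\frac{s_{(i)}}{s'_{(i)}}\Big|\le2\max_{i\le n}\Big|\log\frac{s_i}{s_i'}\Big|.
\end{equation}

Let $R_1,\dots,R_n>0$ be i.i.d.\ with distribution function $F=1-\bar F$. Write $R=(R_1,\dots,R_n)$ and $\alpha=1/\gamma$. A generating variate usually changes with the dimension, so we let $F$ depend on $n$. The index $\alpha$ may also vary, within a compact subset of $(0,\infty)$, except in statements about limit laws. The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use the following conditions on $F$ and $k=k_n$.

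\begin{itemize}
\item[(C1)] We have $k\to\infty$ and $k=O(n^{1-\kappa})$ for some $\kappa>0$. There are $u=u_n\to\infty$ and a constant $p\ge\alpha$ such that
\[
\Delta_n(x)=\sqrt k\Big(\frac nk\bar F(ux)-x^{-\alpha}\Big)
\]
satisfies $|\Delta_n(x)|\le C(x^{-p}+x^{-\alpha/2})$ for all $x>0$.
\item[(C2)] The functions $\Delta_n$ converge locally uniformly on $(0,\infty)$ to a continuous function $\Delta$.
\end{itemize}

These conditions cover the two usual frameworks. In the first, $F$ is fixed and $\mathcal U(t)=F^{\leftarrow}(1-1/t)$ satisfies the second order condition
\begin{equation}\label{eq:2rv}
\lim_{t\to\infty}\frac{\mathcal U(tx)/\mathcal U(t)-x^\gamma}{A(t)}=x^\gamma\frac{x^\rho-1}{\rho},\qquad\sqrt kA(n/k)\to\lambda\in\R,
\end{equation}
with $\rho\le0$, $A(t)\to0$, $k\to\infty$ and $k/n\to0$. Then $\sqrt k(H_k(R)-\gamma)$ converges to $\mathcal N(\lambda/(1-\rho),\gamma^2)$ \citep[Theorem 3.2.5]{dHF}. Take $u=\mathcal U(n/k)$. Theorems 2.3.9 and B.2.18 of the same book give (C2) with $\Delta(x)=\lambda x^{-\alpha}(x^{\alpha\rho}-1)/(\gamma\rho)$, and they give the bound in (C1) when $ux$ exceeds a constant. Regular variation of $|A|$ implies $k=O(n^{1-\kappa})$, so $u$ is at least a power of $n$. For the remaining $x$, the trivial bound $|\Delta_n(x)|\le n(1+x^{-\alpha})$ therefore suffices if $p$ is large.

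The second framework is that of \citet{HW}. For some $c_F,\beta,D>0$,
\begin{equation}\label{eq:hall}
|\bar F(x)-c_Fx^{-\alpha}|\le Dx^{-\alpha-\beta}\qquad\text{for all }x>0.
\end{equation}
The best rate of estimation over such classes is $n^{-\beta/(\alpha+2\beta)}$. If $k\to\infty$ and $u=(c_Fn/k)^\gamma$, then (C1) holds for $k=O(n^{2\beta/(\alpha+2\beta)})$, and (C2) holds with $\Delta=0$ for $k$ of smaller order. Multiplying $R_1$ by an independent variable $\xi>0$ preserves \eqref{eq:hall}, with the constants $c_F\E\xi^\alpha$ and $D\E\xi^{\alpha+\beta}$.

\section{Separating Hill estimator under fixed dimension}\label{sec:fixed}

Let $d\ge2$ and consider the elliptical sample
\begin{equation}\label{eq:model}
X_i=\mu+R_i\Lambda U_i,\qquad i=1,\dots,n.
\end{equation}
Here $\Lambda$ is invertible, and the $U_i$ are i.i.d.\ uniform on the unit sphere of $\R^d$ and independent of $R$. The Mahalanobis distance of $X_i$ from $\mu$ relative to $\Sigma=\Lambda\Lambda^T$ is $R_i$. Under known location and scatter, the separating Hill estimator is thus $H_k(R)$. We call it the \emph{oracle estimator}.

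\begin{definition}
A statistic is affine invariant if it is unchanged when one invertible affine map of $\R^d$ is applied to all observations. An estimator $\hat\gamma$ is equivalent to the oracle if $\sqrt k(\hat\gamma-H_k(R))\to_P0$.
\end{definition}

For fixed $d$, \citet{HDI} obtain equivalence from \eqref{eq:lip}, by showing that the relative errors of the largest estimated distances are $o_P(k^{-1/2})$. In high dimension the errors of our distances can be much larger than this, since $k$ may far exceed $n-d$. We show instead that they are nearly independent of $R$, and that such errors are harmless.

When dealing with invariant statistics we take $\mu=0$ and $\Lambda=I$. We can then write
\begin{equation}\label{eq:gauss}
X_i=\frac{G_i}{\sqrt d\,b_i},\qquad b_i=a_i\frac{|G_i|}{\sqrt d},\qquad a_i=\frac1{R_i},
\end{equation}
where the $G_i$ are i.i.d.\ standard normal vectors independent of $R$. A \emph{normal scale mixture} is a distribution for which the $G_i$ in \eqref{eq:gauss} can instead be taken independent of the i.i.d.\ variables $b_i$. The $t$-distribution with $\alpha$ degrees of freedom is the mixture with $\alpha b_i^2\sim\chi^2_\alpha$. It satisfies \eqref{eq:hall} with $\beta=2$, uniformly in $d$. Mixtures are used only for the negative results.

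\section{Separating Hill estimator under increasing dimension}\label{sec:high}

From now on $d$, $\mu$ and $\Lambda$ may depend on $n$, and
\[
m=n-d-1.
\]
We define an estimator $\hat\gamma_n$ in which each distance is computed with a location and scatter estimated from other observations.

If $d\ge n/\log^2n$ and $m\ge1$, let $\bar X_{(i)}$ be the mean of the $X_j$ with $j\ne i$, and let $S_{(i)}=\sum_{j\ne i}(X_j-\bar X_{(i)})(X_j-\bar X_{(i)})^T$. Put
\[
T_i^2=(X_i-\bar X_{(i)})^TS_{(i)}^{-1}(X_i-\bar X_{(i)}),\qquad\hat\gamma_n=H_k(T_1,\dots,T_n).
\]

If $d<n/\log^2n$, we can afford a pilot sample. Let $n_0=\lfloor n/\log n\rfloor$. Let $\hat\Sigma$ be the scatter estimator of \citet{Tyler87} computed from the differences $X_{2j}-X_{2j-1}$, $j\le n_0$. Let $\hat\mu$ minimize $\sum_{2n_0<j\le3n_0}|\hat\Sigma^{-1/2}(X_j-z)|$ over $z$. Then $\hat\gamma_n$ is the Hill estimator of the distances $|\hat\Sigma^{-1/2}(X_i-\hat\mu)|$, $i>3n_0$. In both cases $\hat\gamma_n$ is affine invariant.

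The last condition fixes the scale of the generating variate and, in high dimension, limits its mass near zero.
\begin{itemize}
\item[(C3)] For some $\kappa>0$ we have $\E R_1^\kappa=O(1)$. Along those $n$ with $d\ge n/\log^2n$, we have $\limsup\E R_1^{-q}<\infty$ for every $q>0$.
\end{itemize}
It holds, for example, for Pareto and Fr\'echet generating variates and for all $t$-distributions.

\subsection{Controlling the estimated distances}

The first lemma describes the sample through its space of affine dependencies,
\[
L=\Big\{v\in\R^n:\sum_iv_i=0,\ \sum_iv_iX_i=0\Big\}.
\]
Parts (i) and (ii) are classical. A \emph{Gaussian matrix} has i.i.d.\ standard normal entries, and $\col$ denotes the column space.

\begin{lemma}\label{lem:dual}
\begin{itemize}
\item[(i)] Almost surely $\dim L=\max(m,0)$, and an affine invariant statistic is a function of $L$. If $m\le0$, it equals a constant that does not depend on $F$.
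\item[(ii)] If $m\ge1$, then $T_i^2+\frac1{n-1}=\min\{\sum_{j\ne i}v_j^2:v\in L,\ v_i=-1\}$.
\item[(iii)] Let $m\ge1$. The space $K=\{w:\sum_iw_iG_i=0\}$ is a uniformly distributed subspace of $\R^n$ of dimension $m+1$, and $L=\diag(b)(K\cap b^\perp)$. For a fixed unit vector $e$, the space $K\cap e^\perp$ has the law of $\col((I-ee^T)Z)$, where $Z$ is an $n\times m$ Gaussian matrix.
\end{itemize}
\end{lemma}

\begin{proof}
Hyperplanes have probability zero, so the sample is in general position. If two samples have the same $L$, the map between corresponding points extends to an affine bijection of their affine hulls, and then of $\R^d$. This gives (i).

For (ii), write $v_j=1/(n-1)+z_j$ for $j\ne i$. The constraints become $\sum z_j=0$ and $\sum z_j(X_j-\bar X_{(i)})=X_i-\bar X_{(i)}$. The shortest solution of the second equation satisfies the first and has length $T_i$.

For (iii), substitute $v_i=b_iw_i$. The distributional claims follow from rotation invariance: both subspaces in the last claim are uniform among the $m$-dimensional subspaces of $e^\perp$.
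\end{proof}

Next we show that independent multiplicative errors need no rate of convergence. The principle is that of heteroscedastic extremes \citep{EHZ}. Put $\psi(x)=(\log x-\gamma)1\{x>1\}$.

\begin{lemma}\label{lem:weights}
Assume (C1). Let $(\omega_1,\dots,\omega_n)$ be nonnegative and independent of $R$, with
\begin{equation}\label{eq:weights}
\frac1n\sum_i|\omega_i-1|^q\to_P0\qquad\text{for every }q\ge1.
\end{equation}
Write $\omega R=(\omega_iR_i)_i$. Then $(\omega R)_{(k+1)}/u\to_P1$ and $\sqrt k(H_k(\omega R)-\gamma)=O_P(1)$. If (C2) also holds, then
\begin{equation}\label{eq:linear}
\sqrt k(H_k(\omega R)-\gamma)=\frac1{\sqrt k}\sum_i\psi(R_i/u)+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
By conditioning we may take $\omega$ deterministic, and by rescaling we may assume $n^{-1}\sum\omega_i^\alpha=1$. Put
\[
N(x)=\frac1k\#\{i:\omega_iR_i>ux\},\qquad W(x)=\sqrt k(N(x)-x^{-\alpha}).
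\]
Then $\E W(x)=n^{-1}\sum\Delta_n(x/\omega_i)$, where $\Delta_n(\infty)=0$, and $\Var W(x)\le\E N(x)$. Hence
\begin{equation}\label{eq:W}
\E|W(x)|\le Cx^{-\alpha/4}\qquad\text{for }x\ge1/2.
\end{equation}
Let $\hat x=(\omega R)_{(k+1)}/u$, so that $\hat x>x$ exactly when $N(x)>1$. Applying \eqref{eq:W} at $1\pm M/\sqrt k$ with large $M$ gives $\sqrt k(\hat x-1)=O_P(1)$. By monotonicity, $N\to_P1$ uniformly between these two points. Since $H_k(\omega R)=\int_{\hat x}^\infty N(x)\,dx/x$, we get
\[
\sqrt k(H_k(\omega R)-\gamma)=\int_1^\infty W(x)\frac{dx}x-\sqrt k(\hat x-1)+o_P(1)=O_P(1).
\]

Assume (C2). By \eqref{eq:weights} and the bound in (C1), $\E W(x_n)\to\Delta(x)$ whenever $x_n\to x>0$. For fixed $s$, the mean and variance of $W(1+s/\sqrt k)-W(1)$ therefore tend to zero, and
\[
\sqrt k\big(N(1+s/\sqrt k)-1\big)=W(1)-\alpha s+o_P(1).
\]
By monotonicity this holds locally uniformly in $s$. Thus $\sqrt k(\hat x-1)=\gamma W(1)+o_P(1)$.

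Let $W_0$ be the process $W$ with all weights equal to one. For each $x$, the mean of $W(x)-W_0(x)$ tends to zero, and its variance is at most
\[
\frac1k\sum_i|\bar F(ux/\omega_i)-\bar F(ux)|\le\frac{x^{-\alpha}}n\sum_i|\omega_i^\alpha-1|+O(k^{-1/2})\to0.
\]
By \eqref{eq:W} and dominated convergence we may replace $W$ by $W_0$ above. Finally, $\int_1^\infty W_0(x)\,dx/x-\gamma W_0(1)$ is the normalized sum in \eqref{eq:linear}.
\end{proof}

The main step is to show that the errors of the leave-one-out distances have this form, although each $T_i$ depends on all the radii.

\begin{lemma}\label{lem:decouple}
Assume (C3), $d\ge n/\log^2n$ and $m\to\infty$. On an extended probability space there are $\sigma_n>0$ and weights $\omega_i>0$, independent of $R$ and satisfying \eqref{eq:weights}, such that for every $\varepsilon>0$
\[
\max_{i\le n}\Big|\frac{T_i}{\sigma_n\omega_iR_i}-1\Big|=O_P(n^{-1/2+\varepsilon}).
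\]
If $\liminf d/n>0$, then $1/\sigma_n=O_P(1)$.
\end{lemma}

\begin{proof}
An event has \emph{overwhelming probability} if its complement has probability $O(n^{-q})$ for all $q$. As is common in random matrix theory, $\xi\prec\zeta$ means that for each $\varepsilon>0$ we have $|\xi|\le n^\varepsilon\zeta$ with overwhelming probability. We write $\xi\approx\zeta$ if $\xi/\zeta-1\prec n^{-1/2}$. All bounds below are uniform in the indices, so they hold simultaneously. In \eqref{eq:gauss} we have $a_j\prec1$ and $b_j\approx a_j$. Also $j\prec\chi^2_j\prec j$ for $j\ge m$. The lower bound follows from $P(\chi_j^2\le xj)\le(3x)^{j/2}$ and $m\to\infty$.

\medskip\noindent\emph{Step 1: Reduction.}
Put $|w|_i^2=\sum_{j\ne i}a_j^2w_j^2$, and for a subspace $V$ put $\phi_i(V)=\max_{0\ne w\in V}|w_i|/|w|_i$. Lemma \ref{lem:dual} and $b_j\approx a_j$ give
\begin{equation}\label{eq:Tphi}
\Big(T_i^2+\frac1{n-1}\Big)^{-1/2}\approx a_i\,\phi_i(K\cap b^\perp).
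\end{equation}

By (C3), a number $x_n=(Cn/d)^{1/\kappa}$ satisfies $\bar F(x_n)\le d/(8n)$. With overwhelming probability, at most $d/4$ of the $a_j$ are smaller than $1/x_n$. In particular $n\prec|a|^2$, and $e=a/|a|$ has entries $e_j\prec n^{-1/2}$.

The singular values of an $n_1\times n_2$ Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2\exp(-t^2/2)$ \citep{DS}. Let $Z$ be a Gaussian matrix independent of $R$, with rows $Z_1,\dots,Z_n$ and at most $n-d$ columns. Keep the rows $j\ne i$ with $a_j\ge1/x_n$, of which there are at least $n-d/2$. Taking $t=d/(8\sqrt n)$ shows that, with overwhelming probability,
\begin{equation}\label{eq:ell}
M_i:=\sum_{j\ne i}a_j^2Z_jZ_j^T\ge\ell I,\qquad\ell=\frac{d^2}{64nx_n^2}=n^{1-o(1)}.
\end{equation}
If $d/n$ is bounded below, then $\ell\ge cn$. Applying \eqref{eq:ell} to a Gaussian basis of $K$ gives
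\begin{equation}\label{eq:norms}
|w|\prec|w|_i\prec|w|\qquad\text{simultaneously for all }w\in K.
\end{equation}
By Lemma \ref{lem:dual}(iii), we can extend the probability space so that $K\cap a^\perp=\col Y$, where $Y=(I-ee^T)Z$ and $Z$ is an $n\times m$ Gaussian matrix independent of $R$. From now on $Z$ and $M_i$ refer to this matrix.

\medskip\noindent\emph{Step 2: The weights.}
Define
\[
\Omega_i=(I+M_i)^{-1},\qquad\Xi_i=\E[\Omega_i\mid Z],\qquad Q_i=Z_i^T\Xi_iZ_i.
\]
The matrices $\Omega_i$ and $\Xi_i$ are independent of $Z_i$. Since $\|\Omega_i\|\le1$ always, \eqref{eq:ell} gives $\E[\|\Omega_i\|\mid Z]\le2/\ell$ with overwhelming probability. Convexity of the matrix inverse gives $\Xi_i\ge(I+\E a_1^2\,Z^TZ)^{-1}$. Thus, with overwhelming probability,
\begin{equation}\label{eq:Xi}
\frac cnI\le\Xi_i\le\frac2\ell I.
\end{equation}
In particular $m/n\prec Q_i\prec m/n$.

Let $t_i=\tr\Xi_i$ and $t=\tr\E[(I+\sum_ja_j^2Z_jZ_j^T)^{-1}\mid Z]$. Set
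\[
\sigma_n=t^{-1/2},\qquad\omega_i=(t/Q_i)^{1/2}.
\]
These are functions of $Z$, and hence independent of $R$. Let $r=cm\ell/(2n)$, with $c$ from \eqref{eq:Xi}. Then $r\to\infty$, because either $d\ge n/2$ and $\ell/n$ is bounded below, or $m\ge n/2-1$. Interlacing of eigenvalues gives $0\le t_i-t\le\E[\|\Omega_i\|\mid Z]\le t_i/r$ with overwhelming probability. So $t/t_i\to_P1$ uniformly in $i$. Also $t\le2m/\ell$, which proves the last claim of the lemma.

Given $\Xi_i$ satisfying \eqref{eq:Xi}, the variable $Q_i/t_i$ is a convex combination of independent $\chi^2_1$ variables with coefficients at most $1/r$. It has mean one, variance at most $2/r$ and bounded positive moments. By concavity of the logarithm, its Laplace transform at $x\ge0$ is at most $(1+2x/r)^{-r/2}$. Its negative moments are therefore at most those of $\chi^2_r/r$. Hence $(t_i/Q_i)^{1/2}\to1$ in every conditional $L^q$, uniformly in $i$ and in such $\Xi_i$. Markov's inequality now gives \eqref{eq:weights}.

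\medskip\noindent\emph{Step 3: Averaging over the radii.}
Replace one $a_j$, $j\ne i$, by an independent copy $a_j'$, and let $\Omega_i'$ be the resulting matrix. Then
\[
Z_i^T(\Omega_i-\Omega_i')Z_i=(a_j'^2-a_j^2)(Z_j^T\Omega_iZ_i)(Z_j^T\Omega_i'Z_i).
\]
Given everything but $Z_i$, the last two factors are centered normal, with standard deviations at most $\|\Omega_i\||Z_j|$ and $\|\Omega'_i\||Z_j|$. By H\"older's inequality, the $L^q$ norm of the product is at most $C_qm/\ell^2$. The same bound then holds for the increments of the Doob martingale of $Z_i^T\Omega_iZ_i$ that starts from $Z$ and reveals the $a_j$ one at a time. Burkholder's inequality gives $\|Z_i^T\Omega_iZ_i-Q_i\|_{L^q}\le C_q\sqrt n\,m/\ell^2$ for $q\ge2$. Therefore
\begin{equation}\label{eq:avg}
Z_i^T\Omega_iZ_i\approx Q_i.
\end{equation}

\medskip\noindent\emph{Step 4: The effect of centering.}
The rows of $Y$ are $Y_j=Z_j-e_j\xi$, where $\xi=Z^Te$. Put $\xi_i=\xi-e_iZ_i$ and $\zeta_i=\sum_{j\ne i}a_j^2e_jZ_j$. Given $a$, these vectors are normal, so $|\xi|,|\xi_i|,|\zeta_i|\prec\sqrt m$. The matrix
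\begin{align*}
\tilde M_i&=I+\sum_{j\ne i}a_j^2(Z_j-e_j\xi_i)(Z_j-e_j\xi_i)^T\\
&=I+M_i-\xi_i\zeta_i^T-\zeta_i\xi_i^T+\Big(\sum_{j\ne i}a_j^2e_j^2\Big)\xi_i\xi_i^T
\end{align*}
is independent of $Z_i$.

The singular values of $Y$ are distributed as those of an $(n-1)\times m$ Gaussian matrix. With \eqref{eq:norms}, this gives $\sqrt n|x|\prec|Yx|_i$ simultaneously for all $x\in\R^m$. Since $Z_j-e_j\xi_i=Y_j+e_je_iZ_i$,
\[
\big|(x^T\tilde M_ix)^{1/2}-|Yx|_i\big|\le\big(1+e_i|Z_i|\max_ja_j\big)|x|\prec|x|.
\]
It follows that $\|\tilde M_i^{-1}\|\prec1/n$ and $\phi_i(K\cap a^\perp)\approx|\tilde M_i^{-1/2}Y_i|$. Moreover, $|\tilde M_i^{-1/2}(Y_i-Z_i)|\prec\sqrt m/n$. The matrix $\tilde M_i^{-1}-\Omega_i$ has rank at most two, has norm $\prec m/n^2$, and is independent of $Z_i$. Hence $Z_i^T(\tilde M_i^{-1}-\Omega_i)Z_i\prec m/n^2$. Using \eqref{eq:avg} and $m/n\prec Q_i$, we obtain
\begin{equation}\label{eq:phiQ}
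\phi_i(K\cap a^\perp)\approx Q_i^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 5: From $a^\perp$ to $b^\perp$.}
Let $\Pi$ be the orthogonal projection onto $K$. As $K$ is uniform and independent of $a$, we have $\Pi_{ii}\prec m/n$ and $\sqrt m\prec|\Pi a|$. Multiplying the $G_j$ by independent random signs $\epsilon_j$ preserves their law, fixes $a$ and $b$, and conjugates $\Pi$ by $\diag(\epsilon)$. So $|\Pi(b-a)|$ has the law of $|\Pi\diag(\epsilon)(b-a)|$. The Khintchine--Kahane inequality gives
\[
|\Pi(b-a)|\prec\Big(\sum_j(b_j-a_j)^2\Pi_{jj}\Big)^{1/2}\prec\sqrt{m/n}.
\]
The angle between $\Pi a$ and $\Pi b$ is thus $\prec n^{-1/2}$. Hence some rotation $O$ of $K$ with $\|O-I\|\prec n^{-1/2}$ maps $K\cap a^\perp$ onto $K\cap b^\perp$. For $w\in K$, \eqref{eq:norms} gives $|Ow|_i\approx|w|_i$ and
\[
|(Ow-w)_i|\le\Pi_{ii}^{1/2}|Ow-w|\prec n^{-1/2}\sqrt{m/n}\,|w|_i.
\]
Together with \eqref{eq:phiQ}, this shows that $\phi_i(K\cap b^\perp)\approx Q_i^{1/2}$. Insert this in \eqref{eq:Tphi}. Since $a_i^2Q_i\prec1$, the term $1/(n-1)$ can be dropped, and $T_i\approx R_iQ_i^{-1/2}=\sigma_n\omega_iR_i$.
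\end{proof}

The low dimensional case needs only standard arguments.

\begin{lemma}\label{lem:pilot}
Assume (C3) and $d<n/\log^2n$. With a suitable scaling of $\hat\Sigma$, we have $\|\hat\Sigma-I\|\to_P0$ and $|\hat\mu|=O_P(n_0^{-1/2})$.
\end{lemma}

\begin{proof}
The condition number of Tyler's estimator, computed from $n_0$ spherical observations, tends to one in probability if $d/n_0\to0$. This is due to \citet{Tyler87} for fixed $d$ and to \citet{Dumbgen} for $d\to\infty$. It proves the first claim.

Condition on $\hat\Sigma$. For $2n_0<j\le3n_0$ put $Y_j=\hat\Sigma^{-1/2}X_j$ and $V_j=Y_j/|Y_j|$. The identity $|Y_j-z|^2-(|Y_j|-V_j^Tz)^2=|z|^2-(V_j^Tz)^2$ gives
\[
|Y_j-z|-|Y_j|\ge-V_j^Tz+\frac{|z|^2-(V_j^Tz)^2}{2(|Y_j|+|z|)}.
\]
By symmetry, $|\sum V_j|=O_P(\sqrt{n_0})$. Choose a constant $M$ with $F(M)\ge1/2$. The average of $V_jV_j^T$ over the indices with $R_j\le M$ is within $O_P(n_0^{-1/2})$ of its mean in Frobenius norm. The mean has operator norm at most $(1+o_P(1))/d\le1/2+o_P(1)$. With probability tending to one, the sum of the left sides is therefore at least $cn_0|z|^2-|\sum V_j||z|$ for all $|z|\le1$. The second claim follows by convexity.
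\end{proof}

\subsection{Asymptotic properties of the estimator}

\begin{theorem}\label{thm:oracle}
Consider the model \eqref{eq:model} with arbitrary $\mu$ and $\Lambda$, and let $n-d\to\infty$. Under (C1) and (C3), $\sqrt k(\hat\gamma_n-\gamma)=O_P(1)$. If (C2) also holds, then
\[
\sqrt k\big(\hat\gamma_n-H_k(R)\big)\to_P0.
\]
In particular, under \eqref{eq:2rv} and (C3),
\[
\sqrt k(\hat\gamma_n-\gamma)\to_D\mathcal N\Big(\frac\lambda{1-\rho},\gamma^2\Big).
\]
\end{theorem}

\begin{proof}
We may treat the two ranges of $d$ separately. Let $d\ge n/\log^2n$. Since $k=O(n^{1-\kappa})$, Lemma \ref{lem:decouple} and \eqref{eq:lip} give $\hat\gamma_n=H_k(\omega R)+o_P(k^{-1/2})$. Now apply Lemma \ref{lem:weights}, once with these weights and once with unit weights.

Let $d<n/\log^2n$. Put $\omega_i=|\hat\Sigma^{-1/2}U_i|$ for $i>3n_0$ and $\omega_i=0$ otherwise. Form $R'$ from $R$ by replacing the first $3n_0$ entries with independent copies. Then $\omega R=\omega R'$, the weights are independent of $R'$, and \eqref{eq:weights} holds by Lemma \ref{lem:pilot}. So Lemma \ref{lem:weights} applies to $\omega R'$. The estimated distances differ from $\omega_iR_i$ by $O_P(n_0^{-1/2})$ uniformly, and $(\omega R)_{(k+1)}\to_P\infty$. By \eqref{eq:lip}, again $\hat\gamma_n=H_k(\omega R')+o_P(k^{-1/2})$. The first $3n_0$ terms of the normalized sum in \eqref{eq:linear} have total mean and variance $O(n_0/n)$. We may therefore replace $R'$ by $R$ in that sum, and conclude as before.
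\end{proof}

Leaving the observation out is essential. Let $E_i$ be the Mahalanobis distance of $X_i$ under the mean and covariance matrix of the full sample. The $i$th diagonal entry of the projection onto $L$ is $1-1/n-E_i^2/(n-1)$, so Lemma \ref{lem:dual}(ii) gives
\[
\frac{E_i^2}{n-1}=1-\frac1n-\Big(T_i^2+\frac n{n-1}\Big)^{-1}.
\]
All the $T_i$ can thus be computed with one matrix inversion. If $\liminf d/n>0$ in Theorem \ref{thm:oracle}, Lemmas \ref{lem:weights} and \ref{lem:decouple} give $T_{(k+1)}\to_P\infty$. Then $E_{(1)}/E_{(k+1)}\to_P1$, and the ordinary plug-in estimator $H_k(E)$ tends to zero whatever the value of $\gamma$.

\section{Affine invariant estimation under nearly maximal dimension}\label{sec:edge}

Fix $0<\alpha_0<\alpha_1$ and $\beta>0$, and let $D$ be sufficiently large in terms of these numbers.

\begin{definition}
The class $\mathcal F_d$ consists of the distributions $F$ on $(0,\infty)$ that satisfy \eqref{eq:hall} for some $\alpha\in[\alpha_0,\alpha_1]$ and $c_F\in[1/D,D]$, and that satisfy $(\E R_1^{-q})^{1/q}\le Dq$ for $1\le q\le d/2$.
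\end{definition}

We will show that the minimax rate of invariant estimation over $\mathcal F_d$ is
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
n^{-\beta/(\alpha_1+2\beta)},&m>\alpha_1,\\
(n/\log n)^{-\beta/(\alpha_1+2\beta)},&m=\alpha_1,\\
n^{-\beta/(2\alpha_1+2\beta-m)},&1\le m<\alpha_1,\\
1,&m\le0.
\end{cases}
\end{equation}
In the first three cases put $h=r_n^{1/\beta}$, and let $\nu$ equal $h^{\alpha_1}$, $h^m\log(1/h)$ and $h^m$, respectively. Then
\begin{equation}\label{eq:balance}
nh^{2\alpha_1+2\beta}\asymp\nu.
\end{equation}

\subsection{Controlling the dual sample}

Let $n'=\lfloor n/2\rfloor$, and let $L'\subset\R^{n'}$ be the image of $L$ under restriction to the first $n'$ coordinates. Let $V_1,\dots,V_{n'}$ be $n'$ times the diagonal entries of the orthogonal projection onto $L'$. These statistics are affine invariant. The next lemma shows that they behave like the $a_i^2$ multiplied by independent $\chi^2_m$ variables. For a unit vector $\vartheta$, we write $z^\vartheta$ for the projection of $z$ onto $\vartheta^\perp$.

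\begin{lemma}\label{lem:half}
Let $m\ge1$ be fixed, let $F=F_n\in\mathcal F_d$, and put $\tau^2=\E a_1^2$. There are i.i.d.\ standard normal vectors $Z_1,\dots,Z_{n'}\in\R^{m+1}$, independent of $R$, and a random unit vector $\theta$ with the following properties.
\begin{itemize}
\item[(i)] Uniformly in $i$, $V_i=\tau^{-2}a_i^2|Z_i^\theta|^2\big(1+O_P(\sqrt{\log n/n})\big)$.
\item[(ii)] Let $\mathcal E_n(\vartheta)$ be events determined measurably by $\vartheta$ and $(a_i,Z_i)_{i\le n'}$. If $\sup_\vartheta P(\mathcal E_n(\vartheta))\to0$, then $P(\mathcal E_n(\theta))\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $n$, the points $X_j$, $j>n'$, are linearly independent. Write their affine hull as $x_0+\mathcal V_0$, where $\mathcal V_0$ is a linear subspace and $0\ne x_0\perp\mathcal V_0$. Let $\mathcal V$ be their linear span. The hull contains $\sum_{j>n'}U_j/\sum_{j>n'}a_j$, so $t:=\sqrt d\,|x_0|=O_P(1)$. A vector $v$ belongs to $L'$ exactly when $\sum_{i\le n'}v_i(X_i-x_0)\in\mathcal V_0$.

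For $i\le n'$, let $g_i$ be the coordinate of $G_i$ along $x_0$, and let $G_i^\perp$ be its component in $\mathcal V^\perp$. This space has dimension $n'-m-1$. Hence $\{w:\sum w_iG_i^\perp=0\}=\col Z$ for an $n'\times(m+1)$ Gaussian matrix $Z$. We construct $Z$ from this subspace and auxiliary randomness, so it is independent of $R$ and $g$. Substituting $v_i=b_iw_i$ gives
\[
L'=\{\diag(b)Zx:x\perp\theta\},\qquad\theta=\frac{Z^Ty}{|Z^Ty|},\qquad y_i=g_i-tb_i,
\]
where $a$ and $b$ are now restricted to $i\le n'$. Consequently
\[
V_i=\max_{0\ne x\perp\theta}\frac{n'b_i^2(Z_i^Tx)^2}{\sum_jb_j^2(Z_j^Tx)^2}.
\]
We have $\max_j|b_j/a_j-1|=O_P(\sqrt{\log n/n})$. Over $\mathcal F_d$, both $\E a_1^4$ and $1/\tau$ are bounded, and $\sum_ja_j^2Z_jZ_j^T/n'=\tau^2I+O_P(n^{-1/2})$. This proves (i).

For (ii), condition on $R$, $Z$, the points $X_j$ with $j>n'$, and the components of $G_1,\dots,G_{n'}$ orthogonal to $x_0$. With probability tending to one, $t\max a_i\le\sqrt d/2$ and $Z^TZ\ge n'I/2$. On this event $tb_i$ is a $\frac12$-Lipschitz function of $g_i$, so the $y_i$ are conditionally independent with densities at most one. By \citet[Theorem 1.1]{RV}, the projection of such a vector onto a subspace of dimension $j$ has density at most $C^j$, with an absolute constant $C$. Thus $Z^Ty/\sqrt n$ has a bounded conditional density. It is also tight, because $\E|b-a|^2=O(1)$ and
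\[
|Z^Ty|\le|Z^Tg|+t|Z^Ta|+t\|Z\||b-a|=O_P(\sqrt n).
\]
Integrating in polar coordinates gives, for every $M$,
\[
P(\mathcal E_n(\theta))\le o(1)+P(|Z^Ty|>M\sqrt n)+CM^{m+1}\sup_\vartheta P(\mathcal E_n(\vartheta)).
\]
Let first $n$ and then $M$ tend to infinity.
\end{proof}

For the lower bound we change the tail index beyond a threshold, in the spirit of \citet{HW}. Let $0<\varepsilon\le1$ and $\delta=\varepsilon h^\beta$. Consider two normal scale mixtures with $b_i\in(0,1]$ and
\[
P_0(b_1\le s)=s^{\alpha_1},\qquad
P_1(b_1\le s)=\begin{cases}h^\delta s^{\alpha_1-\delta},&s\le h,\\ s^{\alpha_1},&h<s\le1.\end{cases}
\]

\begin{lemma}\label{lem:two}
Let $m\ge1$ be fixed or let $m\to\infty$. For large $n$, both generating variates have distributions in $\mathcal F_d$. The total variation distance between the two laws of $L$ is at most $C\varepsilon+o(1)$, where $C$ does not depend on $\varepsilon$.
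\end{lemma}

\begin{proof}
For $h\le s\le1$ we have $0\le s^\delta-h^\delta\le\delta\log(s/h)\le s^\beta/\beta$. Hence
\[
|P_1(b_1\le s)-h^\delta s^{\alpha_1-\delta}|\le\max(1,1/\beta)\,s^{\alpha_1-\delta+\beta}\qquad\text{for all }s>0,
\]
and $h^\delta\to1$. The same holds for $P_0$ with $\delta=0$. Now $R_1=\xi/b_1$ with $\xi=|G_1|/\sqrt d$. Each positive moment of $\xi$ is bounded above and below uniformly in $d$. By Stirling's formula, $(\E\xi^{-d/2})^{2/d}$ is bounded. This proves the first claim.

The ratio of the two densities of $b_1$ is $1+\zeta$, where
\[
\zeta(s)=\big((1-\delta/\alpha_1)(h/s)^\delta-1\big)1\{s\le h\}.
\]
For large $n$ we have $\zeta\ge-1/2$ and $|\zeta(s)|\le C\delta(h/s)^{\alpha_1/4}$. If $m>\alpha_1$, then $n\E_0\zeta(b_1)^2\le Cn\delta^2h^{\alpha_1}\le C\varepsilon^2$. In this case even the laws of the full samples are within $C\varepsilon$.

Let $m\le\alpha_1$. Write $\varphi_s$ for the $\mathcal N(0,s^2I_m)$ density and put $p_l=\E_l\varphi_{b_1}$ for $l=0,1$. Restricting the mixture to $b_1\ge\sqrt h$ gives
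\[
p_0(y)\ge c\,\nu h^{-m}\exp(-|y|^2/(2h)).
\]
Therefore $\int\varphi_s^2/p_0\le Ch^m/(\nu s^m)$ for $s\le h$. By Minkowski's inequality and \eqref{eq:balance},
\[
\Big(\int\frac{(p_1-p_0)^2}{p_0}\Big)^{1/2}\le C\Big(\frac{h^m}\nu\Big)^{1/2}\int_0^h|\zeta(s)|s^{\alpha_1-1-m/2}\,ds\le\frac{C\delta h^{\alpha_1}}{\sqrt\nu}\le\frac{C\varepsilon}{\sqrt n}.
\]
Since $p_1\ge p_0/2$, the mean and second moment of $\log(p_1/p_0)$ under $p_0$ are $O(\varepsilon^2/n)$. So for at most $n$ independent variables $Y_i$ with density $p_0$,
\begin{equation}\label{eq:llr}
\E\Big|\sum_i\log\frac{p_1}{p_0}(Y_i)\Big|\le C\varepsilon.
\end{equation}

It remains to account for the dependence caused by the unknown location. By Lemma \ref{lem:dual}(iii), $L$ has the law of $\col Y$, where $Y=\diag(b)(I-ee^T)Z$ and $e=b/|b|$. Given $b$, the rows of $Y$ are distributed as the vectors $b_iZ_i$ conditioned to have sum zero. Their density is
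\[
(2\pi)^{m/2}|b|^m\prod_{i=1}^n\varphi_{b_i}(y_i)
\]
with respect to $dy_1\cdots dy_{n-1}$, where $y_n=-\sum_{i<n}y_i$.

Under both hypotheses, $(|b|^2/n)^{-m/2}$ converges in probability to the same positive constant. It is bounded in $L^2$, because the inequality of arithmetic and geometric means gives, for large $n$,
\[
\E_l(|b|^2/n)^{-m}\le\big(\E_lb_1^{-2m/n}\big)^n\le\big(\E_lb_1^{-\alpha_1/2}\big)^{4m/\alpha_1}\le C.
\]
Reweighting the law of $b$ by $|b|^{-m}/\E_l|b|^{-m}$ therefore changes it by $o(1)$ in total variation. After this change, $Y$ has a law $\tilde P_l$ with density
\[
\frac1{z_l}\prod_ip_l(y_i),\qquad z_l=p_l^{*n}(0)=(2\pi)^{-m/2}\E_l|b|^{-m},
\]
and $z_1/z_0\to1$. The convolution $p_0^{*j}$ is largest at zero, where it is of order $j^{-m/2}$ for large $j$. Under $\tilde P_0$, each half of the rows thus has a joint density at most $C\prod p_0(y_i)$. Applying \eqref{eq:llr} to the two halves gives
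\[
\tilde\E_0\big|\log(d\tilde P_1/d\tilde P_0)\big|\le C\varepsilon+o(1).
\]
The left side bounds the total variation distance, since $(1-x)_+\le|\log x|$.
\end{proof}

\subsection{Asymptotic limits of affine invariant estimation}

We first show that the condition on the dimension in Theorem \ref{thm:oracle} is necessary, whichever invariant estimator is used.

\begin{theorem}\label{thm:converse}
Let the observations have a $t$-distribution with $\alpha>0$ degrees of freedom. Let $k\to\infty$ and $k=o(n^{4/(\alpha+4)})$. An affine invariant estimator equivalent to the oracle exists if and only if $n-d\to\infty$.
\end{theorem}

\begin{proof}
Conditions (C1)--(C3) hold, so sufficiency follows from Theorem \ref{thm:oracle}. Suppose that $\hat\gamma$ is invariant and equivalent to the oracle, and that $n-d\not\to\infty$. Along a subsequence, either $m\le0$ or $m\ge1$ is fixed. In the first case $\hat\gamma$ is constant. This is impossible, because $\sqrt k(H_k(R)-\gamma)\to_D\mathcal N(0,\gamma^2)$ by \eqref{eq:linear} and Lyapunov's theorem.

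In the second case, use the mixture representation and write $K=\col Z$, with an $n\times(m+1)$ Gaussian matrix $Z$ independent of $b$. Then $L$ consists of the vectors in $\col(\diag(b)Z)$ whose entries sum to zero. So $\hat\gamma$ is a function of the i.i.d.\ vectors $Y_i=b_iZ_i$. By \eqref{eq:lip}, $H_k(R)=H_k(1/b)+o_P(k^{-1/2})$. Lemma \ref{lem:weights} applies to the variables $1/b_i$, with $u^{-\alpha}\asymp k/n$, and gives
\[
\sqrt k(\hat\gamma-\gamma)=\frac1{\sqrt k}\sum_i\psi\Big(\frac1{ub_i}\Big)+o_P(1).
\]
Let $b'$ be a conditionally independent copy of $b$ given the $Y_i$. The same expansion holds with $b'$, so the difference of the two normalized sums tends to zero in probability. This difference is a sum of i.i.d.\ centered terms and has a bounded fourth moment. Its variance therefore tends to zero.

However, the variance equals $2(n/k)\,\E\Var(\psi(1/(ub_1))\mid Y_1)$. The density of $(ub_1,uY_1)$ is at least $cu^{-\alpha}$ on $[1/4,1/2]\times\{|y|\le1\}$. Hence the variance is at least
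\[
c\,\frac nku^{-\alpha}\min_z\int_{1/4}^{1/2}(\psi(1/s)-z)^2\,ds,
\]
which is bounded away from zero. This is a contradiction.
\end{proof}

The rate of convergence survives a little longer than equivalence does.

\begin{theorem}\label{thm:rates}
Let $d\ge2$, and let $m=n-d-1$ be fixed, or tend to infinity, or be nonpositive. Let $r_n$ be given by \eqref{eq:rate}. There are affine invariant estimators $\tilde\gamma_n$ such that
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F_d}P\big(|\tilde\gamma_n-\gamma|>Mr_n\big)=0.
\]
Conversely, there is $c>0$ such that
\[
\liminf_{n\to\infty}\,\inf_{\hat\gamma}\sup_{F\in\mathcal F_d}P\big(|\hat\gamma-\gamma|\ge cr_n\big)\ge\frac14,
\]
where the infimum is over all affine invariant estimators.
\end{theorem}

\begin{proof}
If $m\le0$, both claims follow from Lemma \ref{lem:dual}(i), since $\mathcal F_d$ contains distributions with $\alpha=\alpha_0$ and with $\alpha=\alpha_1$. Let $m\ge1$.

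\medskip\noindent\emph{The lower bound.}
Choose $\varepsilon$ so that the distance in Lemma \ref{lem:two} is eventually at most $1/2$. The two values of $\gamma$ differ by at least $\varepsilon r_n/\alpha_1^2$. Under one of the two hypotheses, any function of $L$ errs by at least half this amount with probability at least $1/4$.

\medskip\noindent\emph{The upper bound.}
It suffices to prove $\tilde\gamma_n-\gamma=O_P(r_n)$ along an arbitrary sequence $F_n\in\mathcal F_d$. If $m\to\infty$, take $\tilde\gamma_n=\hat\gamma_n$ with $k=\lfloor r_n^{-2}\rfloor$. Then (C1) and (C3) hold, and Theorem \ref{thm:oracle} applies.

For fixed $m$, we remove the $\chi^2_m$ noise with a Laguerre function. Choose an integer $j\ge0$ such that $J=m/2+j$ exceeds $(\alpha_1+\beta)/2$, and put
\[
f(y)=\exp(-y/2)\sum_{l=0}^j\binom jl\frac{\Gamma(m/2)}{\Gamma(m/2+l)}\Big(-\frac y2\Big)^l.
\]
Termwise integration gives
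\begin{equation}\label{eq:laguerre}
\E f(s^2\chi_m^2)=(1+s^2)^{-m/2}\Big(1-\frac{s^2}{1+s^2}\Big)^j=(1+s^2)^{-J}.
\end{equation}
Define
\[
S(x)=\sum_{i\le n'}f(V_i/x^2),\qquad\tilde\alpha_n=\log_2\frac{S(2h)}{S(h)}.
\]
Set $\tilde\alpha_n=\alpha_0$ if this is undefined, truncate it to $[\alpha_0,\alpha_1]$, and let $\tilde\gamma_n=1/\tilde\alpha_n$.

Let $x\in\{h,2h\}$. For a fixed unit vector $\vartheta$, put $y_i=a_i^2|Z_i^\vartheta|^2/(\tau x)^2$, in the notation of Lemma \ref{lem:half}. The $y_i$ are i.i.d., and their law does not depend on $\vartheta$. Note that $\tau\asymp1$. By \eqref{eq:laguerre}, integration by parts and \eqref{eq:hall},
\begin{equation}\label{eq:mean}
\E f(y_1)=\int_0^\infty\bar F\Big(\frac1{\tau xs}\Big)\frac{2Js\,ds}{(1+s^2)^{J+1}}=B_nx^\alpha\big(1+O(h^\beta)\big),
\end{equation}
where $B_n\asymp1$ does not depend on $x$. In the same way,
\[
\E\exp(-y_1/8)=\E\Big(1+\frac{a_1^2}{4\tau^2x^2}\Big)^{-m/2}\le C\int_0^\infty\frac{\min(1,(hs)^\alpha)}{(1+s)^{m+1}}\,ds\le C\nu_\alpha,
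\]
where
\[
\nu_\alpha=h^\alpha\Big(1+h^{m-\alpha}+\int_1^{1/h}s^{\alpha-m-1}\,ds\Big).
\]
The ratio $\nu_\alpha/h^{2\alpha}$ increases with $\alpha$, and $\nu_{\alpha_1}\asymp\nu$. Hence \eqref{eq:balance} gives
\begin{equation}\label{eq:sd}
\sqrt{n\nu_\alpha}\le Cnh^{\alpha+\beta}.
\end{equation}
Also $\nu_\alpha\log n\to0$. Since $f(y)^2\le C\exp(-y/8)$, the inequalities of Chebyshev and Markov give
\[
\sum_if(y_i)=n'\E f(y_1)+O_P(\sqrt{n\nu_\alpha}),\qquad\sum_i\exp(-y_i/8)=O_P(n\nu_\alpha),
\]
uniformly in $\vartheta$. By Lemma \ref{lem:half}(ii), these bounds remain true, with the same centering, when $\vartheta$ is replaced by $\theta$.

Finally, $|f((1+\eta)y)-f(y)|\le C|\eta|\exp(-y/8)$ for $|\eta|\le1/2$. By Lemma \ref{lem:half}(i), $S(x)$ differs from $\sum f(y_i)$, evaluated at $\theta$, by
\[
O_P\big(n\nu_\alpha\sqrt{\log n/n}\big)=o_P(\sqrt{n\nu_\alpha}).
\]
With \eqref{eq:mean} and \eqref{eq:sd}, this gives $S(x)=n'B_nx^\alpha(1+O_P(h^\beta))$. Therefore $\tilde\alpha_n=\alpha+O_P(r_n)$, and the claim follows.
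\end{proof}

The slower rates in \eqref{eq:rate} are caused by invariance alone. Up to location and scale, the first coordinate of $X_i$ is distributed as $R_i\sqrt d\,U_{i1}$. Its absolute value satisfies \eqref{eq:hall} with constants that are uniform in $d$. The sample median is $\sqrt n$-consistent, because $P(0<R_i\sqrt d\,U_{i1}<x)\ge cx$ for small $x$. By \eqref{eq:lip} and Lemma \ref{lem:weights}, the Hill estimator of the absolute deviations of this coordinate from its median has the rate $n^{-\beta/(\alpha_1+2\beta)}$ in every dimension. Affine invariance therefore costs nothing in rate exactly when $d<n-1-\alpha_1$.

\end{document}
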